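# Learning Expressions over Monoids from Proper Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown expression in $n$ variables over a known finite monoid is to be learned from Equivalence queries, and every hypothesis must be an expression over the same monoid. We ask for which monoids this can be done efficiently. We show that exponentially many queries are needed unless the monoid is an orthodox union of nilpotent groups satisfying one further condition, which we call steadiness. When all subgroups have prime power order, these conditions also suffice for polynomially many queries. For the other monoids that satisfy them, the number of queries is governed, up to polynomial factors, by a Helly number attached to the subgroups. This number is superpolynomial for a monoid built from $Z_6$. We also give a decidable condition which, under a standard hardness assumption, characterizes polynomial-time learnability among all finite monoids. For aperiodic monoids no assumption is needed: the steady idempotent ones are learnable in polynomial time, and all others require $2^{\Omega(n)}$ queries on targets of linear length.

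## 1 Introduction

Gavaldà, Tesson, and Thérien [GTT06] proposed to explain the difficulty of a learning problem by the algebraic structure of a monoid in which the target is computed. Their targets are *expressions*, that is, words made of variables and elements of a fixed finite monoid $M$. They concentrate on groups and aperiodic monoids, and mainly on Evaluation queries. Later work [GT09] develops the approach for boolean programs.

Three results of [GTT06] concern a more austere model, in which the learner may only propose an expression over $M$ and receive a counterexample. This is *proper* learning from Equivalence queries. It takes polynomial time over Abelian groups and over idempotent commutative monoids, and exponentially many queries over aperiodic monoids that are not idempotent. The authors remark that the lower bound extends to every monoid that is not a union of groups. Both positive results concern commutative monoids, so a wide range lies in between. Where is the boundary?

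We find that there are two boundaries, one for queries and one for time. For the number of queries we prove the following, with no unproved assumption.

- A monoid that is not a *steady* orthodox union of nilpotent groups requires $2^{\Omega(n)}$ queries. Steadiness (Definition 1) is a condition on the action of idempotents.
- For every other monoid, the number of queries is determined up to polynomial factors by a Helly number for systems of constraints over its subgroups. It is polynomial if all subgroups have prime power order (Theorem 16).
- The last hypothesis cannot be dropped. There is a steady orthodox union of Abelian groups that requires $\exp(\Omega((\log n/\log\log n)^2))$ queries, because the OR function has low degree modulo 6 (Theorem 20).

For running time we prove:

- Expressions are properly learnable in time polynomial in $n$ over a decidable class of monoids, which we call *transparent*. If P $\ne$ NP, no other monoid has this property. If juntas are hard to learn, the class does not grow when the time may also depend polynomially on the length of the target, or when we pass to proper PAC learning (Theorem 17).
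- The transparent groups are the nilpotent ones. The transparent aperiodic monoids are the steady idempotent ones, and all other aperiodic monoids require exponentially many queries on targets of linear length (Corollary 18).
- Learnability is not inherited by morphic images (Proposition 19). We determine the pseudo-varieties all of whose members are transparent (Theorem 21).

The closest earlier work outside learning theory is on the subpower membership problem, which asks whether some constant-free word fits a given list of examples. Bulatov, Kozik, Mayr, and Steindl [BKMS16] classified its complexity for commutative semigroups. Steindl [Ste17] did so for idempotent semigroups, where it is in P if two quasi-identities hold and NP-complete otherwise. Steadiness extends his quasi-identities to monoids with subgroups, and our construction of a consistent hypothesis extends his greedy algorithm. The complexity of fitting examples does not, however, determine the number of queries. Fitting is easy over every finite group, although nonnilpotent groups require exponentially many queries. In the other direction, Theorem 20 gives monoids where fitting is NP-hard and polynomially many queries suffice.

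Our adversaries are instances of Angluin's approximate fingerprints [Ang90]. The use of a Helly number to bound Equivalence queries follows the strong consistency dimension of [BCGS02]. The group constraints that we meet are of a type first studied by Feder and Vardi [FV98].

Section 2 gives the background and Section 3 three general lemmas. Section 4 contains the learning algorithm. Sections 5 and 6 prove the lower bounds, and Section 7 assembles the classification and gives examples.

## 2 Preliminaries

### 2.1 Algebraic Background and Notation

Throughout, $M$ is a fixed finite monoid with identity $1$ and group of units $U$. Constants in asymptotic notation may depend on $M$. We write $M^{op}$ for $M$ with the product reversed, and fix $\omega\ge1$ such that every $x^\omega$ is idempotent.

We write $x\ge_R y$, $x\ge_L y$, and $x\ge y$ when $y$ lies in $xM$, $Mx$, and $MxM$, respectively. The associated equivalences are $\mathcal R$, $\mathcal L$, and $\mathcal J$. The preorder $\ge_R$ is preserved by multiplication on the left. If $x\ge_R y$ and $x\,\mathcal J\,y$, then $x\,\mathcal R\,y$. A product is a unit only if all its factors are.

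See [PR99] for the following facts. The monoid $M$ is a *union of groups* if $x^{\omega+1}=x$ for all $x$, or equivalently if $x^2\,\mathcal J\,x$ for all $x$. In that case:

- $xy\ge z$ holds if and only if $x\ge z$ and $y\ge z$, so the $\mathcal J$-class of a product depends only on the set of $\mathcal J$-classes of its factors;
- $y\ge x$ implies $xy\,\mathcal R\,x$ and $yx\,\mathcal L\,x$;
- $x\ge_R b$ holds if and only if $x^\omega b=b$.

We then write $x^{-1}$ for $x^{2\omega-1}$. A union of groups is *orthodox* if products of idempotents are idempotent. It is enough that this hold inside each $\mathcal J$-class, and each class then has the form $I\times G\times\Lambda$, where $G$ is a group and $(i,g,\lambda)(i',g',\lambda')=(i,gg',\lambda')$.

For the rest of this subsection let $M$ be an orthodox union of groups. In each $\mathcal J$-class $J$ fix a maximal subgroup $G_J$, with identity $f_J$. Let $M_J=\{x: x\ge f_J\}$ and $\pi_J(x)=f_Jxf_J$. Inside $J$, inserting an idempotent between two factors does not change their product. Hence:

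**(F1)** The map $\pi_J:M_J\to G_J$ is a morphism. It sends every idempotent to $f_J$.

**(F2)** An element of $J$ is determined by its $\mathcal R$-class, its $\mathcal L$-class, and its image under $\pi_J$. In particular, $rxs=rs$ for $r,s\in J$ and every idempotent $x\in M_J$.

For $a,b\in M$ let
$$F(a,b)=\{r\in M: ra\ge_R b\}.$$
These are the values that the part preceding a factor $a$ can have in a product equal to $b$. If $eb=b$, then $eF(a,b)\subseteq F(a,b)$. Write $x\approx y$ if $xa\,\mathcal R\,ya$ for all $a\in M$. This is a congruence, and each $F(a,b)$ is a union of its classes.

**Definition 1.** *An orthodox union of groups $M$ is* left steady *if the following holds for all $a,b\in M$: whenever $r,s\in F(a,b)$ are $\mathcal J$-equivalent and $x$ is an idempotent with $sx=s$, we have $rx\in F(a,b)$. It is* steady *if $M$ and $M^{op}$ are both left steady.*

A *left-zero pair* consists of two distinct $\mathcal L$-equivalent idempotents. There is one exactly when some $\mathcal J$-class contains two $\mathcal R$-classes. A *split pair* consists of idempotents $e\,\mathcal R\,e'$ with $e\not\approx e'$. In that case some $ed$ and $e'd$ are $\mathcal J$-equivalent but not $\mathcal R$-equivalent, so there is also a left-zero pair. Since $\approx$ is a congruence, we have:

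**(F3)** If $r\in F(a,b)$, $x\ge r$ is idempotent, and $rx\notin F(a,b)$, then $r^\omega,\ r^\omega x$ is a split pair.

### 2.2 Proper Learning: Problem Statement

An *expression* is a word whose letters are variables, printed as $\mathtt p,\mathtt q,\dots$, or elements of $M$. On $n$ variables it computes a function $M^n\to M$. Two expressions are *equivalent* if they compute the same function. If $\mathtt q$ occurs in $E$, then $E_{\mathtt q}$ denotes the prefix of $E$ preceding the first $\mathtt q$.

An *example* is an assignment together with a label in $M$, and a *sample* is a list of examples. An expression is *consistent* with an example if its value on the assignment is the label.

In a *proper Equivalence query* the learner proposes an expression $H$. The teacher either confirms that $H$ is equivalent to the target, or returns an example consistent with the target but not with $H$. Let $q_M(n)$ be the least number of such queries with which a deterministic learner can find an expression equivalent to any target on $n$ variables. Here neither time nor the length of targets and hypotheses is restricted. When we discuss time, $m$ denotes a given bound on the length of the target.

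We say that *consistency is NP-hard* over $M$ if some NP-complete problem has a polynomial-time reduction sending positive instances to samples consistent with an expression of polynomial length, and negative instances to samples consistent with no expression. In that case, proper learning in time polynomial in $n$ and $m$ implies P $=$ NP for Equivalence queries, and RP $=$ NP in the PAC model [Ang88, PV88].

One part of Theorem 17 uses the *junta assumption*: boolean functions of $n$ bits that depend on at most $\log_2 n$ of them are not PAC-learnable in polynomial time, whatever the hypothesis class (compare [BFKL93]). It implies RP $\neq$ NP, since such a function can be learned by finding one that fits a large enough sample.

## 3 General Results on Proper Learning

**Lemma 2.** *Let $T_1,\dots,T_\ell$ be expressions. Suppose that for every expression $H$ some example is inconsistent with $H$ and consistent with all but at most one $T_i$. Then learning these targets takes at least $\ell-1$ proper Equivalence queries.*

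*Proof.* Answer each query with such an example, and treat the output as one more query. After $\ell-1$ answers, some target is consistent with all of them, and it differs from every expression proposed. $\square$

A *clause* is a subset $C$ of $\{1,\dots,k\}\times\{0,1\}$. A vector $\sigma\in\{0,1\}^k$ *satisfies* $C$ if $(i,\sigma_i)\in C$ for some $i$.

**Lemma 3.** *Suppose that for every $k$ there are expressions $T_\sigma$, $\sigma\in\{0,1\}^k$, of length $O(k)$ on a common set of $O(k)$ variables. Suppose that we can compute in polynomial time a sample $S_0$ consistent with all of them, and an example $\mathrm{ex}(C)$ for any clause $C$, such that:*

1. *if $\sigma$ satisfies $C$, then $T_\sigma$ is consistent with $\mathrm{ex}(C)$;*
2. *for every $H$ consistent with $S_0$, some $\tau\in\{0,1\}^k$ satisfies all clauses $C$ such that $H$ is consistent with $\mathrm{ex}(C)$.*

*Then targets of length $O(n)$ require $2^{\Omega(n)}$ proper Equivalence queries, and consistency is NP-hard.*

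*Proof.* If $H$ is inconsistent with $S_0$, an example from $S_0$ will do in Lemma 2. Otherwise take $\tau$ as in (2), and use the example of the clause $\{(i,1-\tau_i): i\le k\}$, which only $\tau$ fails to satisfy. For NP-hardness, map a CNF formula to $S_0$ together with the examples of its clauses. $\square$

Hypotheses may contain constants and repeat variables at will. The next lemma gives us some control over their shape.

**Lemma 4.** *Let $M$ be an orthodox union of groups, and let $H$ be equivalent to a constant-free expression $W$.*

*a) All constants of $H$ are units.*

*b) If $M$ has a left-zero pair, then $H$ and $W$ have the same variables, and their first occurrences come in the same order.*

*c) If $M$ has a split pair, then for each variable $\mathtt q$ of $W$, the last occurrences of the variables in $H_{\mathtt q}$ and in $W_{\mathtt q}$ come in the same order.*

*Proof.* Variables that we do not mention are set to $1$. For (a), set all of them to $1$.

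(b) Let $e,e'$ be a left-zero pair. Setting one variable to $e$ gives a nonunit exactly when that variable occurs. Suppose that $\mathtt p$ first occurs before $\mathtt q$ in $W$, but after it in $H$. Let $u$ be the product of the constants in $H_{\mathtt q}$. The assignment $\mathtt p=e$, $\mathtt q=e'$ gives $e\,\mathcal R\,ue'$, and the assignment $\mathtt q=e'$ gives $e'\,\mathcal R\,ue'$. Thus $e=e'$, a contradiction.

(c) Let $e,e'\in J$ be a split pair, with $ed$ and $e'd$ not $\mathcal R$-equivalent. Suppose that the last $\mathtt p$ precedes the last $\mathtt s$ in $W_{\mathtt q}$, but follows it in $H_{\mathtt q}$. Set $\mathtt p=e$ and $\mathtt q=d$. Let $r$ and $r'$ be the values of $H_{\mathtt q}$ for $\mathtt s=1$ and $\mathtt s=e'$. Comparison with $W$ gives $rd\,\mathcal R\,ed$ and $r'd\,\mathcal R\,e'd$.

The part of $H_{\mathtt q}$ that starts at the last $\mathtt p$ has the same value in both cases, so $r\,\mathcal L\,r'$. Also $\pi_J(r)=\pi_J(r')$ by (F1). Hence $er=er'$ by (F2), and $ed\,\mathcal R\,erd=er'd\,\mathcal R\,ee'd=e'd$, a contradiction. $\square$

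## 4 Steady Monoids

In this section and the next, $M$ is a steady orthodox union of nilpotent groups.

Fix a $\mathcal J$-class $J$ and $a,b\in M$, and let $F=F(a,b)$. Call $v\in M_J$ *live* for $(J,a,b)$ if $yv\in F$ for some $y\in J$. The following lemma extends Lemma 3.1 of [Ste17].

**Lemma 5.**

*a) If $r\in J\cap F$ and $v$ is live, then $rv^\omega\in F$.*

*b) If $uv$ is live, so is $v$. In particular, liveness depends only on the $\mathcal L$-class. If $v$ and $v'$ are live, so is $v'v^\omega$.*

*c) An element $r\in J$ belongs to $F$ if and only if $r\ge_R b$, $r$ is live, and $\pi_J(r)$ belongs to*
$$\pi_J(J\cap F). \tag{1}$$

*d) Let $K\subseteq M_J$ be a $\mathcal J$-class, let $c\in M_J$, and let $v\in K$ be live. Then $cv$ is live if and only if $\pi_K(v)$ belongs to*
$$\pi_K(\{v'\in K: cv'\text{ is live}\}). \tag{2}$$

*Proof.* For (a), take $y\in J$ with $yv\in F$, and apply Definition 1 with $s=yv$ and $x=v^\omega$. The first assertion of (b) holds because $yu\in J$ for $y\in J$. The last one is (a) applied to an element $r=yv'$ of $J\cap F$.

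The conditions in (c) are clearly necessary. Conversely, choose $s\in J\cap F$ with $\pi_J(s)=\pi_J(r)$. Then $sr^\omega\in F$ by (a). Since $r^\omega b=b$, also $r^\omega sr^\omega\in F$. This element is $r$ by (F2).

In (d), necessity is again clear. Suppose that $v'\in K$, $cv'$ is live, and $\pi_K(v')=\pi_K(v)$. Put $x=v'^\omega$. Then $v'v^\omega=xv$ by (F2), so $cxv$ is live by (b). Choose $y\in J$ with $rxv\in F$, where $r=yc$.

Both $r$ and $s=rv^\omega x$ lie in $J\cap F(va,rva)$, because $v^\omega xv=v$. Moreover $sx=s$. Steadiness gives $rxva\ge_R rva$. These two elements are $\mathcal J$-equivalent, hence $\mathcal R$-equivalent. So $rv\in F$, and $cv$ is live. $\square$

The nonempty sets (1) and (2), for all choices of the parameters, are the *windows* of the first and second kind. The corresponding sets for $M^{op}$ are the windows of the third and fourth kind. Statements about the last two kinds will follow by reversing all words.

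A *$U$-word* is an expression whose constants are units. A *constraint* is a pair $(\psi,X)$, where $X\subseteq G_J$ is a window and $\psi$ assigns elements of $G_J$ to the variables. A $U$-word $g$ *satisfies* it if $\pi_J(g(\psi))\in X$. Thus the unknown in a system of constraints is a word.

**Definition 6.** *The* Helly number *$h_M(n)$ is the least $h\ge1$ such that a system of constraints of a single kind, on $n$ variables, is satisfiable whenever all its subsystems of size at most $h$ are.*

*A* Mal'cev word *is a $U$-word $\mu$ in three variables such that, on every $G_J$, the operation $\mu_J=\pi_J\circ\mu$ satisfies $\mu_J(x,y,y)=\mu_J(y,y,x)=x$. It* preserves *$X\subseteq G_J$ if $X$ is closed under $\mu_J$.*

*A monoid is* transparent *if it is a steady orthodox union of nilpotent groups and, for each of the four kinds, some Mal'cev word preserves all windows of that kind.*

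For example, $\mathtt x\mathtt y^{-1}\mathtt z$ preserves all cosets. Transparency is decidable, because there are finitely many windows and the finite set of operations induced by $U$-words in three variables can be generated.

Write $g\equiv g'$ if $\pi_J(g(\psi))=\pi_J(g'(\psi))$ for all $J$ and all assignments $\psi$ into $G_J$. The classes of $U$-words on $n$ variables form a nilpotent group $\Gamma_n$ of bounded class and exponent. Commutator collection, as in [GTT06, Lemma 5], rewrites a word in polynomial time into an $\equiv$-equivalent word of length $n^{O(1)}$ with no new letters. We call such words *short*. In particular, $\log|\Gamma_n|=n^{O(1)}$.

**Lemma 7.** *If every $G_J$ has prime power order, then $h_M(n)=n^{O(1)}$.*

*Proof.* Take a minimal unsatisfiable system, and let $g_i$ violate only its $i$th constraint $(\psi_i,X_i)$. Fix a prime $p$ and consider the constraints over $p$-groups. Let $\chi_i(g)\in\mathbb F_p$ be $1$ if $g$ violates constraint $i$, and $0$ otherwise. Since $\chi_i(g_j)=\delta_{ij}$, these functions are linearly independent.

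We use the classical link between $p$-groups and subword counting [Eil76]. There is a constant $d$ such that the $d$th power of the augmentation ideal of $\mathbb F_p[G_J]$ vanishes for each $p$-group $G_J$. Write the image $y\in G_J$ of each letter of $g$ as $1+(y-1)$, and expand the product. This shows that $\chi_i(g)$ is a fixed linear combination of the numbers of occurrences in $g$ of the scattered subwords of length less than $d$. These counting functions span a space of dimension $n^{O(1)}$. Summing over the relevant primes proves the lemma. $\square$

**Lemma 8.** *Suppose that a system of constraints of one kind on $n$ variables grows over time and remains satisfiable. We keep a short solution, and replace it only when it violates a new constraint.*

*a) The solutions can be chosen so that there are at most $h_M(n)\,n^{O(1)}$ replacements.*

*b) If a fixed Mal'cev word preserves all the sets $X$ involved, there are $n^{O(1)}$ replacements for any choice of solutions. Moreover, satisfiability of such systems can be decided, and a short solution found, in polynomial time. This part does not require the sets $X$ to be windows.*

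*Proof.* (a) Let $h=h_M(n)$, and let $\Phi\subseteq\Gamma_n$ be the current set of solutions. Consider all constraints of the given kind that are satisfied by more than $(1-1/h)|\Phi|$ members of $\Phi$. They include the current system. Any $h$ of them have a common solution, so all of them do, and we choose such a solution. When it has to be replaced, $|\Phi|$ has shrunk by a factor of at least $1-1/h$. This happens at most $h\ln|\Gamma_n|$ times.

(b) Let $\mu$ be the Mal'cev word. On a nilpotent group, a word with constants that satisfies the Mal'cev identities is injective in its first argument. Indeed, for central $c$ we have $\mu(xc,y,z)=\mu(x,y,z)c^k$ with $k$ fixed, and taking $y=z$ shows that $c^k=c$. Injectivity follows by induction on the class, passing to the quotient by the center. The same holds for the third argument.

Let $\emptyset\ne\Phi'\subsetneq\Phi$ be two solution sets. Both are closed under $\mu$. Fix $x\in\Phi\setminus\Phi'$ and $y\in\Phi'$. For $z\in\Phi'$, the permutation $\mu(\cdot,y,z)$ of $\Gamma_n$ maps $\Phi'$ onto itself, so $\mu(x,y,z)\notin\Phi'$. Thus $z\mapsto\mu(x,y,z)$ injects $\Phi'$ into $\Phi\setminus\Phi'$. There are therefore at most $\log_2|\Gamma_n|$ replacements.

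To solve a system of $\ell$ constraints, let $\mathcal G=\prod_JG_J$, and interpret a unit $u$ as $\hat u=(\pi_J(u))_J$. Lift each assignment to $\mathcal G$, and replace each $X$ by its inverse image $\hat X$ in $\mathcal G$. The tuples of values of $U$-words form a subgroup $P\le\mathcal G^\ell$, closed under $\mu$ and given by generators. We need an element of $P\cap\prod_i\hat X_i$.

A *compact representation* of a relation records, for each $(i,y,z)$, a pair of its tuples that agree before position $i$ and have entries $y,z$ there, if such a pair exists. Bulatov and Dalmau [BD06] show that, for a fixed Mal'cev operation, a compact representation of an invariant relation can be updated in polynomial time when an invariant constraint is imposed. A compact representation of $P$ is read off from the chain of subgroups that are trivial on the first $i$ coordinates, which is computable in polynomial time [FHL80]. We impose the constraints one at a time. If a tuple remains, sifting it through the chain expresses it as a word in the generators. We keep all words short by collecting after each multiplication. $\square$

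**Theorem 9.** *Expressions over $M$ are properly learnable with $n^{O(1)}h_M(n+|M|)$ Equivalence queries, each of length $n^{O(1)}$. If $M$ is transparent, they are properly learnable from Equivalence queries in time $n^{O(1)}$.*

*Proof.* Let $A$ consist of the variables and the nonunit constants, and let $N=|A|$. We treat all of $A$ as variables. A *word over* $D\subseteq A$ is an element of $(D\cup U)^*$, and its *content* is the set of letters of $A$ occurring in it. The counterexamples received so far give morphisms $\varphi_j:(A\cup U)^*\to M$ and labels $b_j$. Let $J_j(D)$ be the $\mathcal J$-class containing the images under $\varphi_j$ of the words with content $D$.

We first build a consistent hypothesis, and then show that its ingredients seldom change.

*Lists.* Let $Q(D,a)$ be a predicate that is monotone in the set $D$. Define layers by $L_0=\emptyset$ and $L_{i+1}=L_i\cup\{a:Q(L_i,a)\}$. The *level* of a letter is the index of the first layer containing it, or $\infty$. The *list* of $Q$ consists of the letters of finite level, sorted by level, with ties broken in a fixed order. If $D$ is the set of predecessors of $a$ in the list, then $Q(D,a)$ holds. When $Q$ becomes more restrictive, levels can only increase, so the list changes at most $N^2$ times. This way of counting is familiar from the learning of decision lists [Sim95].

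*The outer list.* Call a word $w$ *good* if $\varphi_j(w)\ge_R b_j$ for all $j$. The target is good, prefixes of good words are good, and $w^\omega w'$ is good if $w$ and $w'$ are. Let $Q(D,a)$ mean that $za$ is good for some word $z$ over $D$. Its list is the *outer list*. Reading the first occurrences in the target from left to right shows that this list contains the content of the target.

*The inner lists.* Let $D$ be the content of a good word $w$, and let $a\in A$. Call a word $v$ over $D$ *live* if $\varphi_j(v)$ is live for $(J_j(D),\varphi_j(a),b_j)$ for all $j$. For $S\subseteq D$ and $c\in D$, let $Q'(S,c)$ mean that $cv$ is live for some word $v$ over $S$. Its list is the *inner list* of $(D,a)$.

We use two sorts of systems, each having one constraint for each $j$. The sets (1) and (2) below are taken for the triple $(J_j(D),\varphi_j(a),b_j)$.

- $\Sigma(D,a)$ asks for a word $g$ over $D$ such that $\pi_{J_j(D)}(\varphi_j(g))$ lies in the set (1).
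- $\Sigma(D,a,S,c)$ asks for a word $g$ over $S$ such that $\pi_{J_j(S)}(\varphi_j(g))$ lies in the set (2) for $K=J_j(S)$ and the element $\varphi_j(c)$.

By (F1), these are systems of constraints of the first and second kind, unless one of the sets is empty. In that case the system is unsatisfiable.

**Claim 1.** *Let $v$ be live with content $S$. Then $Q'(S,c)$ holds if and only if $\Sigma(D,a,S,c)$ has a solution $g$. In that case $cg'v$ is live, where $g'\equiv gv^{-1}$ is a short word over $S$.*

*Proof (of Claim).* If $v'$ is a word over $S$ and $cv'$ is live, then $cv'v^\omega$ is live by Lemma 5(b). As $v'v^\omega$ has content $S$, it is a solution. Conversely, let $g$ be a solution. Then $\varphi_j(g'v)\,\mathcal L\,\varphi_j(v)$, so $g'v$ is live. Since $g'v\equiv g$, Lemma 5(d) shows that $cg'v$ is live. ■

**Claim 2.** *$Q(D,a)$ holds if and only if $\Sigma(D,a)$ has a solution $g$ and the inner list contains all of $D$. In that case, applying Claim 1 along the inner list, starting from the empty word, produces a live word $v$ with content $D$. The word $wg'va$ is then good, where $g'\equiv w^{-1}gv^{-1}$ is a short word over $D$.*

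*Proof (of Claim).* If $z$ is a word over $D$ and $za$ is good, then $w^\omega za$ is good. So $w^\omega z$, which has content $D$, is a solution and is live. All its suffixes are live. Reading its last occurrences from right to left shows that every letter of $D$ has finite level.

Conversely, if there is a solution, all the sets (1) are nonempty, so the empty word is live and Claim 1 produces $v$. The element $\varphi_j(wg'v)$ is $\mathcal R$-equivalent to $\varphi_j(w)$ and $\mathcal L$-equivalent to $\varphi_j(v)$. Also $wg'v\equiv g$. Lemma 5(c) shows that $wg'va$ is good. ■

*The hypothesis.* Starting from the empty word, apply Claim 2 along the outer list. This gives a good word $w$ whose content $D$ includes that of the target, so $\varphi_j(w)\,\mathcal R\,b_j$ for all $j$. It is made of $O(N^2)$ letters and short words. The same construction in $M^{op}$ gives $w'$ with $\varphi_j(w')\,\mathcal L\,b_j$ for all $j$.

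Finally, take a short word $g$ over $D$ with $\pi_{J_j(D)}(\varphi_j(g))=\pi_{J_j(D)}(b_j)$ for all $j$. The target solves this last system. Lemma 8(b) applies to it, since $\mathtt x\mathtt y^{-1}\mathtt z$ preserves singletons. By (F2), the hypothesis
$$H=w^\omega\,g\,w'^{\,\omega}$$
is consistent with all counterexamples.

*The number of queries.* The hypothesis is determined by two outer lists, $O(N)$ inner lists, and stored solutions of $O(N^2)$ systems. After a counterexample we recompute the lists. If any has changed, we choose all solutions afresh. Otherwise each system has merely gained a constraint, and we proceed as in Lemma 8.

Each outer list changes at most $N^2$ times. While the outer lists are fixed, each inner list belongs to a fixed pair $(D,a)$ and its predicate only becomes more restrictive, so it changes at most $N^2$ times. Hence there are $O(N^5)$ periods in which all lists are fixed. Within a period, every counterexample forces the replacement of a stored solution. Lemma 8 now bounds the number of queries by $n^{O(1)}h_M(N)$, and by $n^{O(1)}$ if $M$ is transparent.

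*Running time.* To compute a list we evaluate its predicate only on layers. A layer of the outer list is an initial segment of it, and hence the content of a good word. When $\Sigma(D,a)$ is satisfiable, a layer of the inner list is likewise the content of a live word. So Claims 1 and 2 reduce all the required evaluations to satisfiability of the systems $\Sigma$. If $M$ is transparent, Lemma 8(b) solves these in polynomial time. $\square$

## 5 Hardness of Window Constraints

We now show that every learner has to deal with the constraints of Section 4. Call a window $X\subseteq G_J$ *nontrivial* if $X\neq G_J$.

**Lemma 10.** *Fix a kind that has a nontrivial window. To each $U$-word $g$ on $n$ variables we can associate an expression $T_g$ of length $O(|g|+1)$, on a common set of $n+|U|+5$ variables. We can compute in polynomial time a sample $S_0$ consistent with all $T_g$, and an example $\mathrm{ex}(C)$ for any constraint $C$ of that kind, such that:*

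1. *if $g$ satisfies $C$, then $T_g$ is consistent with $\mathrm{ex}(C)$;*
2. *for every $H$ consistent with $S_0$, some $U$-word $g_H$ satisfies all constraints $C$ such that $H$ is consistent with $\mathrm{ex}(C)$.*

*Proof.* The new variables are $\mathtt o,\mathtt p,\mathtt q,\mathtt s,\mathtt t$ and $\mathtt y_u$ for $u\in U$. Let $\tilde g$ be $g$ with each constant $u$ replaced by $\mathtt y_u$. For the first and second kind, respectively, put
$$T_g=(\mathtt p\,\tilde g\,\mathtt p\,\mathtt q)^\omega\,\mathtt t,\qquad\qquad T_g=(\mathtt p\,(\mathtt s\,\tilde g\,\mathtt o)^\omega\,\mathtt q)^\omega\,\mathtt t .$$
The sample $S_0$ consists of all assignments that are $1$ outside $\{\mathtt o,\mathtt p,\mathtt q,\mathtt s,\mathtt t\}$, labelled by the common value of the $T_g$.

Let $C=(\psi,X)$, where $X$ comes from $(J,a,b)$. Put $F=F(a,b)$ and choose $r\in J\cap F$. The example $\mathrm{ex}(C)$ extends $\psi$ by $\mathtt y_u=u$, $\mathtt q=a$, and $\mathtt t=b$. Its label is $b$, and the remaining values are given below. Note that $T_g$ is consistent with it if the value of $(T_g)_{\mathtt q}$ lies in $F$. If $H$ contains $\mathtt q$ and is consistent with it, then the value of $H_{\mathtt q}$ lies in $F$.

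*First kind.* Set $\mathtt p=r^\omega$ and $\mathtt o=\mathtt s=1$. Then (1) follows from Lemma 5(c).

A nontrivial window gives $r,r'\in J$ with $r\in F$ and $r'\notin F$. The elements $ra$ and $r'a$ are $\mathcal J$-equivalent but not $\mathcal R$-equivalent, so $M$ has a left-zero pair. If $H$ is consistent with $S_0$, Lemma 4 shows that its constants are units and that $H_{\mathtt q}$ contains $\mathtt p$ but none of $\mathtt o,\mathtt s,\mathtt t$. So the value of $H_{\mathtt q}$ on $\mathrm{ex}(C)$ lies in $J$. Obtain $g_H$ from $H_{\mathtt q}$ by deleting $\mathtt p$ and replacing each $\mathtt y_u$ by $u$. Then (2) follows from (F1).

*Second kind.* Let $X$ come from $K$ and $c$, and choose $v\in K$ with $cv$ live. Set $\mathtt p=r$, $\mathtt s=c$, and $\mathtt o=v^\omega$. The value of $\tilde g\mathtt o$ is $\mathcal L$-equivalent to $v$, hence live. If $g$ satisfies $C$, the value of $\mathtt s\tilde g\mathtt o$ is live by Lemma 5(d), and Lemma 5(a) gives (1).

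A nontrivial window gives an element $y\in M_J$ that is not live. Then $ry^\omega\notin F$, so $M$ has a split pair by (F3). If $H$ is consistent with $S_0$, Lemma 4 shows that $H_{\mathtt q}$ does not contain $\mathtt t$ and has the form $Z_1\mathtt sZ_2$. Here $Z_1$ contains $\mathtt p$, and $Z_2$ contains $\mathtt o$ but neither $\mathtt p$ nor $\mathtt s$. On $\mathrm{ex}(C)$ the values of $Z_1$ and $Z_2$ lie in $J$ and $K$. If $H$ is consistent with this example, the value of $\mathtt sZ_2$ is therefore live, and $\pi_K$ maps the value of $Z_2$ into $X$. Obtain $g_H$ from $Z_2$ by deleting $\mathtt o$ and replacing each $\mathtt y_u$ by $u$. $\square$

We need two published results. Recall that a *polymorphism* of a relational structure is an operation preserving its relations, and that a finite structure is a *core* if all its endomorphisms are bijective.

- If a finite core with finitely many relations has no polymorphism $s$ satisfying $s(x,x,x,x)=x$ and $s(x,y,z,x)=s(y,x,y,z)$, then its constraint satisfaction problem is NP-complete [BJK05, KMM14].
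- A finite solvable algebra with such an operation $s$ has a term $t$ satisfying $t(x,y,y)=t(y,y,x)=x$ ([HM88]; see [BKS15] for a direct proof).

**Theorem 11.**

*a) $q_M(n+|M|+5)\ge h_M(n)-1$, and this bound holds for targets of length $n^{O(1)}$.*

*b) If $M$ is not transparent, then consistency is NP-hard over $M$.*

*Proof.* (a) Assume $h=h_M(n)\ge2$. There is a minimal unsatisfiable system $C_1,\dots,C_h$ of one kind, and its windows are nontrivial. Let $g_i$ be a short word violating only $C_i$. By Lemma 10, every $H$ is inconsistent with $S_0$ or with some $\mathrm{ex}(C_i)$. Apply Lemma 2 to the targets $T_{g_i}$.

(b) We first check that the windows of each kind are closed under left translation.

For the first kind, let $k\in G_J$ and $r\in J\cap F(a,b)$. Left multiplication by $k$ maps $J\cap F(a,b)$ into $J\cap F(a,kb)$. Left multiplication by $r^\omega k^{-1}$ maps the second set into the first, because $r^\omega f_Jb=r^\omega f_Jr^\omega b=b$. So replacing $b$ by $kb$ turns $X$ into $kX$.

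For the second kind, replacing $c$ by $ck$, with $k\in G_K$, turns $X$ into $k^{-1}X$. Indeed, if $v\in K$ and $ckv$ is live, then $k\pi_K(v)\in X$. Conversely, if $v\in K$ and $cv$ is live, then $cf_Kv=ck(k^{-1}v)$ is live by parts (b) and (d) of Lemma 5.

Now fix a kind whose windows are not all preserved by any one Mal'cev word. It has a nontrivial window. Use the notation $\mathcal G$, $\hat u$, $\hat X$ from the proof of Lemma 8. Let $\mathbb A$ be the structure on $\mathcal G$ whose relations are the sets $\hat X$, for windows $X$ of this kind, and one relation $R$ of arity $|\mathcal G|^4$. The tuples of $R$ are the tables of the four-variable operations given by $U$-words. Applying a polymorphism to the tables of the projections shows that every polymorphism of arity at most four is given by a $U$-word.

We claim that the constraint satisfaction problem of $\mathbb A$ is NP-complete. Let $\rho=\rho^2$ be an endomorphism whose image $B$ is a core. If the claim fails, $B$ has a polymorphism $s$ as above. Composing $s$ with $\rho$ in each argument gives a polymorphism of $\mathbb A$, so $s$ is the restriction of a $U$-word. Thus $(B,s)$ is a subalgebra of a polynomial reduct of the solvable group $\mathcal G$, and is solvable. Let $t$ be the resulting term. The polymorphism $t(\rho x,\rho y,\rho z)$ is given by a $U$-word.

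Put $\nu(x)=\rho(x)^{-1}x$. If $y\in\hat X$, then the translate $xy^{-1}\hat X$ is a relation of $\mathbb A$. It contains $x$, so it contains $\rho(x)$, which says that $y\nu(x)^{-1}\in\hat X$. Hence $\hat X\nu(x)=\hat X$ for every $x$. It follows that
$$\mu(x,y,z)=t(\rho x,\rho y,\rho z)\,\nu(x)\,\nu(y)^{-1}\,\nu(z)$$
preserves all windows of our kind. It is a Mal'cev word, since $\mu(x,y,y)=\mu(y,y,x)=\rho(x)\nu(x)=x$. This contradiction proves the claim.

Take an instance of this problem, with set of unknowns $V$. The solutions of its $R$-constraints form a subgroup $P\le\mathcal G^V$ containing the constant tuples $\hat u$. Each $R$-constraint cuts out a subgroup of bounded index, so generators of $P$ can be computed in polynomial time [FHL80, FV98]. Introduce a variable for each generator. The values of $U$-words on the generators are exactly the elements of $P$.

A condition $v\in\hat X$, with $X\subseteq G_J$, now becomes the constraint $(\psi,X)$, where $\psi$ gives the $G_J$-coordinate at $v$ of each generator. The resulting system is satisfiable exactly when the instance is, and then it has a short solution. Lemma 10 converts it into the required sample. $\square$

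## 6 Hardness of the Remaining Monoids

The query bound in the next theorem is stated without proof in [GTT06], after Theorem 30. We use the same targets, with an additional argument for unit constants. For constant-free words, NP-hardness is in [BKMS16].

**Theorem 12.** *If $M$ is not a union of groups, then targets of length $O(n)$ require $2^{\Omega(n)}$ proper Equivalence queries, and consistency is NP-hard.*

*Proof.* Choose $a$ with $a^2\not\ge a$, and an idempotent $f\ne1$. We apply Lemma 3 to $T_\sigma=\prod_i\mathtt u_{i,\sigma_i}$. Unmentioned variables are set to $1$. For each $i$ and each $x\in M$, the sample $S_0$ contains the assignment $\mathtt u_{i,0}=\mathtt u_{i,1}=x$ with label $x$. The example $\mathrm{ex}(C)$ sets the variables indexed by $C$ to $f$ and has label $f$. Condition (1) is clear.

Let $H$ be consistent with $S_0$. Taking $x=1$ shows that its constants are units. Suppose that $H$ contains both variables of a pair. Let $u$ be the product of the constants between the first two occurrences of variables from that pair. For $x=au^{-1}$, the value of $H$ has the factor $xux=a^2u^{-1}$, so it cannot equal $x$.

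Thus $H$ contains at most one variable from each pair. Let $\tau_i$ select that variable, if there is one. If $\tau$ does not satisfy $C$, the value of $H$ on $\mathrm{ex}(C)$ is a unit, and so differs from $f$. $\square$

The two constructions in the next proof are familiar from programs over groups [BST90] and from communication complexity [TT05].

**Theorem 13.** *Let $M$ be a union of groups that has a nonnilpotent subgroup or is not orthodox. Then $q_M(n)\ge2^{\Omega(n)}$. Under the junta assumption, expressions over $M$ are not PAC-learnable in time polynomial in $n$ and $m$.*

*Proof.* Encode $\xi\in\{0,1\}^n$ using variables $\mathtt y_{i,\beta,g}$, for $i\le n$, $\beta\in\{0,1\}$, and $g\in M$. Such a variable is set to $g$ if $\xi_i=\beta$, and to $1$ otherwise. We find an idempotent $e$ and, for each conjunction $\xi_{i_1}=\beta_1,\dots,\xi_{i_k}=\beta_k$, an expression of length $2^{O(k)}$. Its value will be $e$ if the conjunction is false, and a fixed element of $eMe\setminus\{e\}$ if it is true.

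If $G$ is a nonnilpotent subgroup with identity $e$, choose a left-normed commutator $[g_1,\dots,g_k]\ne e$ in $G$. Use $e\,[\mathtt y_{i_1,\beta_1,g_1},\dots,\mathtt y_{i_k,\beta_k,g_k}]$.

If $M$ is not orthodox, choose idempotents $e\,\mathcal J\,f$ such that $ef$ is not idempotent, and put $r=(ef)^\omega$. Then $efe\ne e$, while $erfe=re=e$. Use $e\,\mathtt y_{i_1,1-\beta_1,r}\cdots\mathtt y_{i_k,1-\beta_k,r}\,fe$.

Multiplying $e$ by these expressions, one for each satisfying assignment, represents any boolean function of $k$ of the bits in length $2^{O(k)}$. Taking $k=\lfloor\log_2n\rfloor$ proves the second assertion. Taking $k=n$ gives $2^n$ assignments, on $O(n)$ variables, on which all patterns of two labels occur. The teacher can refute each hypothesis on a fresh one of them. $\square$

It remains to treat the failure of steadiness. We need a special case of the absence of absorption in solvable algebras [BKS15], which has a short proof.

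**Lemma 14.** *Let $G$ be a solvable group and $\gamma$ a two-variable expression over $G$ with $\gamma(y,y)=y$ for all $y$. Let $g\in G$, and let $B\subseteq G$ be nonempty and closed under $\gamma$, $\gamma(g,\cdot)$, and $\gamma(\cdot,g)$. Then $g\in B$.*

*Proof.* Replacing $\gamma(y,z)$ by $g^{-1}\gamma(gy,gz)$ and $B$ by $g^{-1}B$, we may assume $g=1$. As $\gamma(1,1)=1$, the operation $\gamma$ is a product of conjugates of its arguments. On a factor $G^{(i)}/G^{(i+1)}$ of the derived series it therefore acts as $\alpha y+(1-\alpha)z$, for some endomorphism $\alpha$.

Suppose that $B$ meets $G^{(i)}$, and let $B'$ be the image of the intersection in this factor. Choose $\ell\ge1$ with $\alpha^\ell$ idempotent, and $y\in B'$. Applying $\gamma(\cdot,0)$ to $y$ a total of $\ell$ times gives $z=\alpha^\ell y\in B'$. Applying $\gamma(\cdot,z)$ to $0$ a total of $\ell$ times gives $(1-\alpha^\ell)z=0\in B'$. So $B$ meets $G^{(i+1)}$, and by induction $1\in B$. $\square$

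**Theorem 15.** *Let $M$ be an orthodox union of solvable groups that is not steady. Then targets of length $O(n)$ require $2^{\Omega(n)}$ proper Equivalence queries, and consistency is NP-hard.*

*Proof.* By symmetry, assume that $M$ is not left steady. Let $F=F(a,b)$, let $r,s\in J\cap F$, and let $x$ be an idempotent with $sx=s$ and $rx\notin F$. By (F3), $e=r^\omega$ and $e'=ex$ form a split pair. Choose $d$ such that $ed$ and $e'd$ are not $\mathcal R$-equivalent.

We may take $G=G_J$ to be the maximal subgroup containing $e$. Let $\Lambda$ be the set of idempotents $\mathcal R$-equivalent to $e$, so that $\lambda\lambda'=\lambda'$ in $\Lambda$. Note that $eF\subseteq F$.

We apply Lemma 3 to $T_\sigma=(Z_\sigma\,\mathtt q)^\omega\,\mathtt t$, where
$$Z_\sigma=\prod_i\mathtt c_{i,\sigma_i}\cdot\prod_i\mathtt u_{i,1-\sigma_i}\cdot\mathtt p\cdot\prod_i\mathtt u_{i,\sigma_i}.$$
Consider the assignments that, for some $i$, are $1$ outside $\{\mathtt p,\mathtt q,\mathtt t,\mathtt c_{i,0},\mathtt c_{i,1},\mathtt u_{i,0},\mathtt u_{i,1}\}$. The sample $S_0$ consists of those on which all targets agree, labelled by the common value.

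The example $\mathrm{ex}(C)$ sets $\mathtt p=e$, $\mathtt q=d$, $\mathtt t=e'd$, and $\mathtt u_{i,\beta}=e'$ for $(i,\beta)\in C$. All other variables are $1$, and the label is $e'd$. If $\sigma$ satisfies $C$, then $Z_\sigma$ has value $e'$, so condition (1) holds.

Let $H$ be consistent with $S_0$. Fix $i$, drop it from the notation, and set the variables with other indices to $1$. If we also set $\mathtt u_0=\mathtt u_1=1$ and identify $\mathtt c_0$ with $\mathtt c_1$, all targets become $(\mathtt c\mathtt p\mathtt q)^\omega\mathtt t$. By Lemma 4, the constants of $H$ are units, and $H_{\mathtt q}$ contains $\mathtt p$ but not $\mathtt t$. Moreover, no $\mathtt c_\beta$ follows the last $\mathtt p$ in $H_{\mathtt q}$.

Given values of $(\mathtt c_0,\mathtt c_1,\mathtt p,\mathtt u_0,\mathtt u_1)$, write $Z$, $Z_0$, and $Z_1$ for the values of $H_{\mathtt q}$, $\mathtt c_0\mathtt u_1\mathtt p\mathtt u_0$, and $\mathtt c_1\mathtt u_0\mathtt p\mathtt u_1$. Setting $\mathtt q=a'$ and $\mathtt t=b'$, consistency with $S_0$ gives
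$$Z_0,Z_1\in F(a',b')\ \Longrightarrow\ Z\in F(a',b'). \tag{3}$$
In particular, if $Z_0=Z_1$ and $Z\,\mathcal J\,Z_0$, then $Z\approx Z_0$.

**Claim.** *The variables $\mathtt u_0$ and $\mathtt u_1$ do not both occur after the last $\mathtt p$ in $H_{\mathtt q}$.*

*Proof (of Claim).* Suppose that they do. We derive $rx\in F$ in three steps.

*Step 1: the effect of the constants.* For a unit $w$ write $y^w=w^{-1}yw$. Let $w_\beta$ be the product of the constants after the last $\mathtt u_\beta$ in $H_{\mathtt q}$.

Consider assignments with $\mathtt c_0,\mathtt c_1\in G$, $\mathtt p\in\Lambda$, and $\mathtt u_0,\mathtt u_1$ idempotents of $M_J$. For these, $Z\in J$ and $\pi_J(Z)=\gamma_0(\mathtt c_0,\mathtt c_1)$, for a fixed expression $\gamma_0$ over $G$. If $\mathtt u_\beta=\lambda\in\Lambda$ and $\mathtt u_{1-\beta}=1$, then (F2) gives $eZ=\gamma_0(\mathtt c_0,\mathtt c_1)\lambda^{w_\beta}$. Taking also $\mathtt c_0=\mathtt c_1=g$ and $\mathtt p=\lambda$, we have $Z_0=Z_1=g\lambda$, so
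$$\gamma_0(g,g)\lambda^{w_\beta}\approx g\lambda .$$
The assignment of $1$ to all variables shows that the product $\kappa$ of the constants of $H_{\mathtt q}$ satisfies $\kappa\approx1$. Hence $\gamma_0(e,e)=e\kappa e\approx e$. Taking first $g=e$ and then $\lambda=e$ in the last display, we obtain
$$e\lambda^{w_\beta}\approx\lambda\quad(\lambda\in\Lambda),\qquad\qquad\gamma_0(g,g)\approx g\quad(g\in G). \tag{4}$$
Put $\gamma(y,z)=\gamma_0(y,z)\gamma_0(y,y)^{-1}y$. Then $\gamma(y,y)=y$ and $\gamma(y,z)\approx\gamma_0(y,z)$. Therefore
$$eZ\approx\gamma(\mathtt c_0,\mathtt c_1)\,\lambda\qquad\text{whenever }\mathtt u_\beta=\lambda\in\Lambda\text{ and }\mathtt u_{1-\beta}=1. \tag{5}$$

*Step 2: the nonempty sets $F_\lambda=\{g\in G:g\lambda\in F\}$, for $\lambda\in\Lambda$, all coincide.* Let $g\in F_\lambda$ and $g'\in F_{\lambda'}$. On both assignments $(g,g',\lambda',\lambda,1)$ and $(g,g',\lambda,1,\lambda')$ we have $Z_0=g\lambda$ and $Z_1=g'\lambda'$. By (3) and (5),
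$$\gamma(g,g')\in F_\lambda\cap F_{\lambda'} .$$
This holds for all $\lambda,\lambda'$. Hence $F_{\lambda'}$ is closed under $\gamma$, $\gamma(g,\cdot)$, and $\gamma(\cdot,g)$, and Lemma 14 gives $g\in F_{\lambda'}$.

From now on let $\lambda=(es)^\omega\in\Lambda$. Then $\lambda x=\lambda$. The set $F_\lambda$ is nonempty because $\pi_J(s)\lambda=es\in F$. Since $r\in F_e$, we conclude that $r\lambda\in F$.

*Step 3.* By symmetry, assume that the last $\mathtt u_0$ precedes the last $\mathtt u_1$. Moving constants to the left, we can write the part of $H_{\mathtt q}$ that starts at the last $\mathtt u_0$ as
$$w_0\,\mathtt u_0^{w_0}\,\mathtt u_1^{w'}\cdots\mathtt u_1^{w_1}.$$
It ends with one or more conjugates of $\mathtt u_1$, the first by a unit $w'$ and the last by $w_1$. Define
$$x'=(w'xw'^{-1})(w_1xw_1^{-1}),\qquad\qquad\lambda'=e\,w_1\lambda w_1^{-1}\in\Lambda .$$
The element $x'$ is an idempotent with $x'^{w'}\,\mathcal R\,x$ and $x'^{w_1}\,\mathcal L\,x$. Thus $x'^{w'}\cdots x'^{w_1}=x$ by (F2).

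Consider the assignment $(r,r,\lambda',e,x')$. We have $Z_0=rx'\lambda'e=r$ and $Z_1=r\lambda'x'$. Since $\lambda'x'\in\Lambda$, (4) gives
$$\lambda'x'\approx e(\lambda'x')^{w_1}=e\,e^{w_1}\lambda\,x'^{w_1}=\lambda x\,x'^{w_1}=\lambda x=\lambda .$$
So $Z_1\approx r\lambda\in F$, and (3) gives $eZ\in F$. On the other hand, (F2) and (4) give $eZ=\gamma_0(r,r)e^{w_0}x\approx rx$. Hence $rx\in F$, a contradiction. ■

For each $i$, let $\tau_i$ select the variable $\mathtt u_{i,\beta}$ that follows the last $\mathtt p$ in $H_{\mathtt q}$, if there is one. Suppose that $\tau$ does not satisfy $C$. Then no variable indexed by $C$ follows that $\mathtt p$.

Let $y$ be the value of $H_{\mathtt q}$ on $\mathrm{ex}(C)$, and $y'$ its value after the variables indexed by $C$ are reset to $1$. Then $y\,\mathcal L\,y'$ and $\pi_J(y)=\pi_J(y')$, so $ey=ey'$. Also $y'\approx e$ by (3). If $H$ were consistent with $\mathrm{ex}(C)$, we would have $yd\ge_Re'd$, and therefore $ed\,\mathcal R\,eyd\ge_Re'd$. This contradicts the choice of $d$, and proves condition (2). $\square$

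## 7 The Classification

**Theorem 16.** *Let $M$ be a finite monoid. If $M$ is not a steady orthodox union of nilpotent groups, then $q_M(n)\ge2^{\Omega(n)}$. If it is one, then*
$$h_M(n-|M|-5)-1\ \le\ q_M(n)\ \le\ n^{O(1)}\,h_M(n+|M|).$$
*In particular, suppose that all subgroups of $M$ have prime power order. Then $q_M(n)$ is polynomially bounded if $M$ is a steady orthodox union of groups, and is at least $2^{\Omega(n)}$ otherwise.*

*Proof.* The first assertion follows from Theorems 12, 13, and 15. The inequalities are Theorems 11(a) and 9. The last assertion then follows from Lemma 7. $\square$

**Theorem 17.** *Consider the following statements about a finite monoid $M$.*

*(a) $M$ is transparent.*

*(b) Expressions over $M$ are properly learnable from Equivalence queries in time polynomial in $n$.*

*(c) They are properly learnable from Equivalence queries in time polynomial in $n$ and $m$.*

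*(d) They are properly PAC-learnable in polynomial time, where the time may depend on $m$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). If P $\ne$ NP, then (a) and (b) are equivalent. Under the junta assumption all four are equivalent.*

*Proof.* Theorem 9 gives (a) $\Rightarrow$ (b), the next implication is trivial, and (c) $\Rightarrow$ (d) is the standard simulation [Ang88]. If (b) holds and P $\ne$ NP, then Theorems 16 and 11(b) give (a).

Suppose that (d) and the junta assumption hold, so that RP $\ne$ NP. Then $M$ is a union of groups by Theorem 12. It is orthodox with nilpotent subgroups by Theorem 13, steady by Theorem 15, and transparent by Theorem 11(b). $\square$

For the two classes of monoids studied in [GTT06], the conditions take a simple form and no assumption is needed.

**Corollary 18.**

*a) Expressions over a nilpotent group are properly learnable from Equivalence queries in time polynomial in $n$. For every other group $G$, $q_G(n)\ge2^{\Omega(n)}$.*

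*b) Let $M$ be aperiodic. Suppose that $M$ is idempotent and that, whenever $x,y\ge e\ge d$,*
$$eyxd=ed\ \Rightarrow\ exd=ed\qquad\text{and}\qquad dxye=de\ \Rightarrow\ dxe=de .$$
*Then expressions over $M$ are properly learnable from Equivalence queries in time polynomial in $n$. Otherwise, targets of length $O(n)$ require $2^{\Omega(n)}$ proper Equivalence queries.*

*Proof.* A group is steady and has no nontrivial window, which gives (a).

An aperiodic union of groups is idempotent, hence orthodox, and has no nontrivial window. By Theorems 9, 12, and 15, it remains to check that the first implication is equivalent to left steadiness.

Given its premise, apply Definition 1 with $r=e$, $s=eyx$, $a=d$, and $b=ed$. We get $exd\ge_Red$. These elements are $\mathcal L$-equivalent, so they are equal. Conversely, given $r,s,x,a,b$ as in Definition 1, put $e=r$, $y=s$, and $d=ab$. Then $eyxd=rsab=b=ed$, so $rxab=b$ and $rx\in F(a,b)$. $\square$

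The implications in (b) are Steindl's quasi-identities, specialized to monoids. The next pair of examples also follows [Ste17].

Let $N$ be the monoid of maps acting on the right of $\{1,2,3\}$ that consists of the identity, the constants $c_1,c_2,c_3$, and the map $x$ that sends $1$ to $2$ and fixes $2$ and $3$. It acts on colorings of the three points by $(y\chi)(i)=\chi(iy)$. For a coloring $\chi$, the disjoint union $N\cup N\chi$ is an idempotent monoid if every coloring is made a left zero. An injective $\chi$ gives a monoid $B_{10}$ with ten elements. Identifying the colors of $1$ and $3$ gives a morphic image $B_9$ with nine.

**Proposition 19.** *Expressions over $B_{10}$ are properly learnable from Equivalence queries in polynomial time. Over its morphic image $B_9$ they require $2^{\Omega(n)}$ proper Equivalence queries.*

*Proof.* In both monoids, Definition 1 holds trivially when $rx\in\{r,s\}$. The only other case is $r=c_1$, $s=c_3$, with the map $x$ above. It requires that $c_1,c_3\in F(a,b)$ imply $c_2\in F(a,b)$.

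This holds for $a\in N$, because the elements $c_ia$ are then $\mathcal R$-equivalent. For a coloring $a$, it says that $a(1)=a(3)$ only if $a$ is constant. That is true in $B_{10}$ and false in $B_9$.

Distinct $\mathcal L$-equivalent elements occur only in the ideal $N\chi$, which is a single $\mathcal L$-class. So the reversed monoids have no split pair, and are left steady by (F3). Now apply Theorems 9 and 15. $\square$

The next examples separate queries from time. For a nontrivial Abelian group $K$, let $M(K)$ consist of the following maps of $K\times K$, composed from right to left:

- the translations;
- the maps $(x,y)\mapsto(x+\alpha,\theta(x))$, for $\alpha\in K$ and arbitrary $\theta:K\to K$;
- the constant maps.

This is an orthodox union of Abelian groups. The three families are its $\mathcal J$-classes, and each is a single $\mathcal L$-class. In Definition 1, therefore, $sx=s$ forces $rx=r$. In the reversed monoid, each $F(a,b)$ is a union of $\mathcal J$-classes. So $M(K)$ is steady.

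**Theorem 20.**

*a) If $|K|\ge3$, then $M(K)$ is not transparent, and consistency is NP-hard over it.*

*b) If $|K|$ is a prime power, then $q_{M(K)}(n)=n^{O(1)}$.*

*c) If $K=Z_\ell$ and $\ell$ has $t\ge2$ distinct prime factors, then targets of polynomial length require $\exp(\Omega((\log n/\log\log n)^t))$ proper Equivalence queries.*

*Proof.* Let $a$ be the map $(x,y)\mapsto(x,\theta(x))$ and $b$ the constant $(0,0)$. The translation by $(\alpha,\beta)$ lies in $F(a,b)$ exactly when $\beta=-\theta(-\alpha)$. So the graph of every function $K\to K$ is a window of the first kind in $U=K\times K$.

On an Abelian group every Mal'cev word computes $x-y+z$, and so preserves only cosets. If $|K|\ge3$, some function $K\to K$ is not affine, and its graph is not a coset. Theorem 11(b) gives (a). Part (b) follows from Theorem 16.

For (c) we use a theorem of Barrington, Beigel, and Rudich [BBR94]: there is a multilinear polynomial over $Z_\ell$, of degree $d=O(k^{1/t})$, whose only zero in $\{0,1\}^k$ is the origin. Complementing variables gives, for each $\tau\in\{0,1\}^k$, such a polynomial whose only zero is $\tau$. Let $\alpha^\tau$ be its vector of coefficients, indexed by the sets $S\subseteq\{1,\dots,k\}$ of size at most $d$.

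Take a variable $\mathtt z_S$ for each such set. On $U$, a $U$-word computes $\kappa+\sum_S\eta_S\mathtt z_S$, with $\kappa\in U$ and $\eta_S\in Z_\ell$, and all $\kappa$ and $\eta$ occur. The constraints with $\psi=0$ whose windows are the graphs through the origin say that $\kappa=0$. Given this, any condition $\langle\alpha,\eta\rangle\in Y$ with $Y\subseteq Z_\ell$ is a constraint: take $\psi(\mathtt z_S)=(\alpha_S,0)$ and the graph of a function with zero set $Y$.

Impose $\kappa=0$ and
$$\eta_\emptyset=1,\qquad\eta_S\in\{0,1\},\qquad\eta_S+\eta_{\{i\}}-2\eta_{S\cup\{i\}}\in\{0,1\},$$
the last for $|S|<d$ and $i\notin S$. Since $\ell\ge6$, the solutions are exactly the vectors $\eta^\tau$ given by $\eta^\tau_S=\prod_{i\in S}\tau_i$. For every $\tau$ add the constraint $\langle\alpha^\tau,\eta\rangle\ne0$. Among these vectors it excludes only $\eta^\tau$.

The resulting system is unsatisfiable, and every unsatisfiable subsystem contains all $2^k$ added constraints. So $h_{M(K)}(n)\ge2^k$ for some $n\le(k+1)^d$. Given $n$, we can thus take $k=\Omega((\log n/\log\log n)^t)$, and Theorem 11(a) completes the proof. $\square$

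These examples are the only obstructions at the level of pseudo-varieties of orthodox unions of nilpotent groups.

**Theorem 21.** *All members of a pseudo-variety $\mathbf V$ are transparent if and only if all of them are orthodox unions of nilpotent groups on which $\mathcal R$ and $\mathcal L$ are congruences.*

*Proof.* If $\mathcal R$ is a congruence, every $F(a,b)$ is a union of $\mathcal R$-classes. Then $M$ is left steady and has no nontrivial window of the first two kinds. With the symmetric statement, this proves sufficiency.

Conversely, let $M\in\mathbf V$ be transparent, and suppose by symmetry that $\mathcal R$ is not a congruence on $M$. There are $r\,\mathcal R\,r'$ with $r\not\approx r'$. So either $M$ has a split pair, or $g\not\approx g^\omega$ for some $g$. In each case we find a finite monoid that is not transparent and satisfies all identities of $M$. Such a monoid divides a finite power of $M$, and hence belongs to $\mathbf V$.

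Suppose that $M$ has a split pair, which is also a left-zero pair of $M^{op}$. By Lemma 4, the function computed over $M$ by a constant-free word $W$ determines the order of first occurrences in $W$, and the order of last occurrences in $W$ and in each $W_{\mathtt q}$. These data determine the values of $W$ over $B_9$. Indeed, values in $N$ depend only on the order of last occurrences. If $\mathtt q$ is the first variable assigned a coloring, then $W$ has the value of $W_{\mathtt q}\mathtt q$.

Suppose instead that $g\not\approx g^\omega$. There is an element $d=g^\omega d$ such that the $\mathcal R$-classes of $d,gd,g^2d,\dots$ form a cycle of length greater than one. Let $p$ be a prime dividing this length. As $M$ has a left-zero pair, the function computed by $W$ determines the order of first occurrences. Set $\mathtt y=g$, $\mathtt q\in\{d,1\}$, and all other variables to $1$. This shows that the function also determines, modulo $p$, the number of occurrences of each $\mathtt y$ in each $W_{\mathtt q}$ and in $W$.

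These data determine the values of $W$ over $M(Z_p\times Z_p)$. Indeed, a product there depends only on its first nonunit factor, the sum of the translations before that factor, its first constant factor, and the sum of the first-coordinate shifts before that factor. If one of these two factors is absent, the corresponding sum runs over the whole product. $\square$

Two matters remain open. First, Theorem 16 reduces the number of queries to $h_M$, but we have no algebraic criterion for $h_M$ to be polynomial when the order of a subgroup has several prime factors. Second, the query bound in Theorem 13, which covers nonnilpotent groups, uses long targets. For targets of polynomial length over those monoids, we have proved only conditional hardness.
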